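# Sampling Infinite Streams of Diracs with Linear Density in Any Dimension: Shannon meets Stiefel-Whitney

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an infinite stream of Diracs in $\mathbb R^d$ has real amplitudes and at most $K$ Diracs in every unit cube, with no minimum separation. How many real samples per unit volume determine it? For $d=1$, the theorem of Dragotti, Vetterli and Blu covers all compactly supported kernels that reproduce polynomials of degree $2K-1$, but it requires at least $4K^2$ samples. We show that, if the kernel can be designed, a density linear in $K$ suffices in every dimension. One compactly supported, piecewise rational kernel on a rectangular lattice allows exact local reconstruction at any density above $2K$ on the line, $4K-1$ in the plane, and $2(d+1)K$ for $d\ge3$. A topological converse, valid for all compactly supported piecewise continuous kernels, shows that $4K-1$ is the exact planar threshold when $K$ is a power of two, and is within $\log_2K$ of it for every $K$. For such kernels and $K\ge2$, the planar rate of innovation $3K$ is therefore unattainable. For bounded amplitudes, we also obtain linear density, with larger constants, on arbitrary lattices and with infinitely differentiable kernels. The results concern uniqueness and stability, and no fast algorithm is claimed.

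## I. Introduction

A signal with finite rate of innovation is specified by finitely many parameters per unit of time or volume [16]. The basic example is a stream of Diracs $x(t)$, $t\in\mathbb R^d$. An acquisition device with kernel $\varphi$ observes it on a lattice $\Lambda$ and returns
$$y_\lambda=\langle x(t),\varphi(t-\lambda)\rangle,\qquad\lambda\in\Lambda. \tag{1}$$
Three questions arise. (i) How dense must $\Lambda$ be? (ii) Is the answer the rate of innovation? (iii) Can each Dirac be found from nearby samples only?

Our starting point is the main result of Dragotti, Vetterli and Blu [11, Theorem 2]. It concerns $d=1$, a sampling period $T$, and a kernel that covers $L$ periods and reproduces polynomials of degree $2K-1$. The stream is determined if each interval of length $2KLT$ contains at most $K$ Diracs. Since $L\ge2K$, this means at least $4K^2$ samples for $2K$ parameters. The extra samples guarantee runs of zeros, which cut the stream into independent finite problems.

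Later work on the line includes a single-channel scheme for bursts separated by quiet intervals [15], a multichannel scheme operating at the rate of innovation [12], and a sequential algorithm [13]. Shukla and Dragotti [14] carried polynomial reproduction to higher dimensions. There it is expensive, because the polynomials of degree at most $2K-1$ form a space of dimension of order $K^d$. A *finite* set of $K$ Diracs is determined by $O(K\log^{d-1}K)$ Fourier coefficients [9]. It is also determined by $O(dK)$ measurements with freely chosen test functions, a problem studied in geometry under the name of $2K$-regular maps [5], [6], [7]. These finite results do not apply to (1). Here all test functions are shifts of one kernel, and a finite block of samples sees Diracs that also affect the next block.

In this paper we prove that a designed kernel achieves linear density for infinite streams in every dimension. For compactly supported piecewise continuous kernels, we also determine the critical density in the plane, exactly when $K$ is a power of two and asymptotically for all $K$. To our knowledge, neither result was known for $d\geq2$. The method needs no zero samples. The kernel is chosen so that most samples are dominated by a single cell of the lattice, and we bound the number of samples that a cell can make vanish.

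Several ingredients are borrowed. Widely separated weights that force one term to dominate are a familiar device, used for instance to build superregular matrices [1]. The case $d\ge3$ of Lemma 1 is a quantitative version of the usual generic projection argument [5, Section 3.1]. Our first converse applies the method of Cohen and Handel [7] and a theorem of Chisholm [6] to many clusters at once. The second uses a common-zero theorem of de Dios Pont, Liehr and Taylor [8]. The main new steps are the counting arguments of Sections III and V.

Section II introduces the signals and the building blocks of the kernels. Section III proves the main sampling theorem, and Section IV gives the lower bounds. Section V treats arbitrary lattices and smooth kernels, for bounded amplitudes. Section VI considers noise, and Section VII concludes.

## II. On Signals and Kernels

### A. Streams of Diracs and Critical Density

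A *window* is a translate of $[0,1)^d$. For $K\ge1$, let $\mathcal X_K$ be the set of streams
$$x(t)=\sum_j a_j\delta(t-t_j),\qquad a_j\in\mathbb R,$$
with at most $K$ Diracs in every window. Their rate of innovation is at most $(d+1)K$. The Diracs may be arbitrarily close, and the amplitudes need not be bounded. The difference of two such streams has at most $2K$ Diracs in every window.

All kernels are real. A kernel is *piecewise continuous* if it is continuous outside a closed nowhere dense set. The density of a lattice is its number of points per unit volume.

*Definition 1:* The critical density $R_d(K)$ is the infimum of the densities of lattices for which some compactly supported, piecewise continuous kernel makes (1) injective on $\mathcal X_K$.

### B. Sampling Kernels

The theorem of [11] cannot be substantially improved for its whole class of kernels. Take $T=1$, the B-spline $\beta$ of degree $2K-1$, and $\varphi(t)=\beta(t)+\beta(t-M)$ with $M$ a positive integer. This kernel has support of length $L=M+2K$ and reproduces the required polynomials. It gives identical samples for $\sum_j\delta(t-2jM)$ and $\sum_j\delta(t-(2j+1)M)$. Each of these streams has only $K$ Diracs per half-open interval of length $2K(L-2K)$. We must therefore choose the kernel.

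We assemble it from pieces with the property that a few Diracs cannot be nearly orthogonal to many pieces. For $j\ge1$, put
$$e(j)=\begin{cases}j,&d=1,\\2j-1,&d=2,\\(d+1)j,&d\ge3.\end{cases}$$
In all cases,
$$e(j)\le \frac jk\,e(k)\qquad\text{for }1\le j\le k. \tag{2}$$

*Lemma 1:* Let $k\ge1$ and $L\ge e(k)$. There are rational functions $p_0,\dots,p_{L-1}$ without poles on $[-1,1]^d$, and a number $\eta\in(0,1]$, with the following property. If $\nu\ne0$ consists of $j\le k$ Diracs in $[-1,1]^d$, then
$$\omega(\nu):=\max_i|\langle\nu,p_i\rangle|>0,$$
and at most $e(j)-1$ indices $i$ satisfy $|\langle\nu,p_i\rangle|<\eta\,\omega(\nu)$.

We call these indices *exceptional* for $\nu$.

*Proof:* It suffices to show that $\max_{i\in I}|\langle\nu,p_i\rangle|\ge\eta\,\omega(\nu)>0$ for every set $I$ of $e(j)$ indices.

For $d=1$ put $g(u,s)=u+2-s$, and for $d=2$ put $g(u,s)=(u-s_1)^2+(s_2+2)^2$. Let $p_i(s)=1/g(i,s)$. If $\nu$ has distinct locations $s^{(r)}$ and nonzero amplitudes $a_r$, then
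$$\sum_{r=1}^j\frac{a_r}{g(u,s^{(r)})}=\frac{P(u)}{\prod_r g(u,s^{(r)})},\qquad\deg P<e(j).$$
The summands have pairwise disjoint sets of complex poles, so $P\neq0$. Lagrange interpolation gives
$$0<\max_{0\le i<L}|P(i)|\le C_1\max_{i\in I}|P(i)|.$$
Moreover $1\le g(i,s)\le C_2$ on the cube. Both constants depend only on $L$, and we may take $\eta=1/(C_1C_2^k)$.

For $d\ge3$, let $\Pi$ be the space of polynomials of total degree less than $k$. Let $N=\dim\Pi$, and fix a Euclidean norm on its dual. The functional defined by $\nu$ on $\Pi$ is nonzero, since a product of $j-1$ affine functions can vanish at all locations but one. Let $\Sigma_j$ be the closure of the set of unit-norm functionals defined by at most $j$ Diracs in the cube.

We use the elementary properties of semialgebraic dimension [4, Section 2.8]. Before normalization, these functionals form a semialgebraic cone of dimension at most $e:=(d+1)j$. Hence $\Sigma_j$ is compact, semialgebraic and of dimension at most $e-1$. The set
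$$\{(\tau,f_1,\dots,f_e)\in\Sigma_j\times\Pi^e:\ \tau(f_1)=\dots=\tau(f_e)=0\}$$
has dimension at most $e-1+e(N-1)<eN$. Its projection to $\Pi^e$ thus has measure zero.

For almost every choice of $p_0,\dots,p_{L-1}\in\Pi$, it follows that no $\tau\in\Sigma_j$ annihilates $e(j)$ of them, for any $j\le k$. Fix such a choice. By compactness, $\max_{i\in I}|\tau(p_i)|$ has a positive lower bound and $\max_i|\tau(p_i)|$ has a finite upper bound, uniformly in $j$, $I$ and $\tau\in\Sigma_j$. Their ratio serves as $\eta$. □

## III. Reconstruction of Streams of Diracs on a Rectangular Lattice

Put $E=e(2K)$ and choose $T>0$ with
$$\theta:=ET<1.$$
We sample on $\Lambda=T\mathbb Z\times\mathbb Z^{d-1}$, which has density $1/T$. Apply Lemma 1 with $k=2K$ and $L=E$, and put $q=\eta/(2L)$. The kernel is
$$\varphi\big(T(i+s_1),s_2,\dots,s_d\big)=q^{i^2}p_i(s),\qquad s\in[0,1)^d,\quad0\le i<L, \tag{3}$$
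and is zero elsewhere. It vanishes outside a single window.

Divide space into the *cells*
$$C_{c,m}=[cT,(c+1)T)\times\big(m+[0,1)^{d-1}\big),\qquad c\in\mathbb Z,\ m\in\mathbb Z^{d-1}.$$
The sample at $(nT,m)$ sees only cells with the same $m$. We therefore fix $m$ and omit it.

Let $\mu$ be any stream with at most $2K$ Diracs in every window. Call $\nu_c$ its restriction to cell $c$, written in the coordinates $s\in[0,1)^d$ with unchanged amplitudes. Let $k_c\le2K$ be the number of Diracs in $\nu_c$, and let $\omega_c=\omega(\nu_c)$, with $\omega(0)=0$. The samples of $\mu$ are
$$y_n=\sum_{c=n}^{n+L-1}q^{(c-n)^2}\langle\nu_c,p_{c-n}\rangle. \tag{4}$$

A cell $c$ is *active* at $n$ if $\nu_c\ne0$ and $n\le c<n+L$. A sample is *covered* if it has an active cell. For a covered sample and its active cells, put
$$S_c(n)=q^{(c-n)^2}\omega_c,\qquad S(n)=\max_cS_c(n).$$
An active cell is a *leader* at $n$ if $S_c(n)>qS(n)$. Every covered sample has a leader. A covered sample is *faint* if $|y_n|\le\eta S(n)/2$. We show in three steps that the covered samples near a nonempty cell cannot all be faint.

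**1. Order the leaders.**

Let $c$ be a leader at $n$ and $c'$ a leader at $n'>n$. We claim that $c\le c'$. Otherwise $n<n'\le c'<c<n+L$, so both cells are active at both samples. Then
$$q^2<\frac{S_c(n)}{S_{c'}(n)}\cdot\frac{S_{c'}(n')}{S_c(n')}=q^{2(c-c')(n'-n)}\le q^2,$$
which is impossible.

**2. Count the faint samples.**

Let $J$ be a finite nonempty set of faint samples. Suppose that the set $\mathcal C$ of cells active at some sample of $J$ lies among $\ell$ consecutive cells. Charge each sample of $J$ to its smallest leader.

If $c$ is the only leader at $n$, then (4) gives
$$|y_n|\ge S(n)\left(\frac{|\langle\nu_c,p_{c-n}\rangle|}{\omega_c}-(L-1)q\right).$$
Since $(L-1)q<\eta/2$, faintness forces $c-n$ to be exceptional for $\nu_c$. Thus $c$ receives at most $e(k_c)-1$ charges of this kind.

If $c$ is the smallest of several leaders at $n$, Step 1 shows that all leaders of later samples exceed $c$. Hence each cell receives at most one charge of this second kind. The largest cell of $\mathcal C$ receives none.

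The $\ell$ cells are covered by $\lceil\ell T\rceil$ windows. Using (2), we obtain
$$|J|\le\sum_{c\in\mathcal C}e(k_c)-1\le\frac E{2K}\sum_{c\in\mathcal C}k_c-1\le E\lceil\ell T\rceil-1<\theta\ell+E-1. \tag{5}$$

**3. Find a sample that is not faint.**

Put $H=\lceil2E/(1-\theta)\rceil$ and assume $\nu_0\ne0$. Suppose that all covered samples in $[-H,H]$ are faint. Sample $0$ is covered. Let $J=\{a,\dots,b\}$ be the maximal run of covered samples in $[-H,H]$ that contains it.

If $a>-H$ and $b<H$, then samples $a-1$ and $b+1$ are not covered. All cells active on $J$ therefore lie in $[a+L-1,b]$. We can take $\ell=|J|-L+1\ge1$ in (5). Since $L=E$, this gives $\ell<\theta\ell$, a contradiction.

Otherwise $|J|\ge H+1$. Taking $\ell=|J|+L-1$ in (5) gives $|J|<\theta|J|+2E$. Hence $|J|<H$, again a contradiction. We have proved that
$$\nu_0\ne0\quad\Longrightarrow\quad|y_n|>\frac\eta2S(n)>0\ \text{ for some covered }n\text{ with }|n|\le H. \tag{6}$$

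By shift invariance, the same holds around every cell. Applying it to $\mu=x-x'$ proves our main result.

*Theorem 1:* Let $E=2K$ for $d=1$, $E=4K-1$ for $d=2$, and $E=2(d+1)K$ for $d\ge3$. For every density $1/T>E$, each stream in $\mathcal X_K$ is uniquely determined by its samples on $T\mathbb Z\times\mathbb Z^{d-1}$ with the compactly supported, piecewise rational kernel (3). More precisely, two streams in $\mathcal X_K$ coincide on the cell $C_{c,m}$ whenever their samples at $(nT,m)$ agree for
$$|n-c|\le H=\left\lceil\frac{2E}{1-ET}\right\rceil.$$

Each cell can thus be recovered from $2H+1$ samples, without knowledge of previously recovered Diracs. Any stream in $\mathcal X_K$ that fits these samples is correct on that cell.

## IV. Necessary Sampling Densities

### A. Arbitrary Local Measurements

The first converse allows nonuniform and multichannel sampling. A *local scheme* is a family of real piecewise continuous functions $\varphi_\lambda$, indexed by a locally finite set $\Lambda\subset\mathbb R^d$ in which repetitions are allowed. We require $\varphi_\lambda$ to vanish outside $\lambda+[-b,b]^d$, for a fixed $b$. The samples are $\langle x,\varphi_\lambda\rangle$, and the lower density is
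$$R^-=\liminf_{r\to\infty}\ \inf_u\ r^{-d}\,\#\big(\Lambda\cap(u+[0,r]^d)\big).$$

Let $d_0$ be the largest power of two not exceeding $d$. Let $\alpha=\alpha(K)$ be the number of ones in the binary expansion of $K$, and write $2K=k_1+\dots+k_\alpha$ with each $k_i$ a power of two.

Denote by $\xi_k$ the rank $k$ vector bundle over the space of unordered sets of $k$ distinct points of $\mathbb R^{d_0}$ whose fiber consists of the real measures on those points. We use the following result, with cohomology taken modulo 2.

> (Cohen and Handel [7] for $d_0=2$; Chisholm [6, Lemma 3].) If $d_0$ and $k$ are powers of two, the dual Stiefel-Whitney class $\bar w_{(d_0-1)(k-1)}(\xi_k)$ is nonzero.

For $d_0=1$ this just says $\bar w_0=1$. See [3] for a discussion of other dimensions.

Assume that the scheme is injective on $\mathcal X_K$. Fix $\varepsilon>0$, a point $u$ and an integer $r\geq1$, and consider the $r^d$ small cubes
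$$u+(1+\varepsilon)n+(0,\varepsilon)^d,\qquad n\in\{0,\dots,r-1\}^d.$$
No window meets two of them. Let $M$ be the number of functions $\varphi_\lambda$ that are not identically zero on their union.

A finite union of closed nowhere dense sets is closed and nowhere dense. Each small cube therefore contains $\alpha$ disjoint open balls on which all $M$ functions are continuous. In the $i$-th ball, choose an open disc of dimension $d_0$ and let $k_i$ distinct points move in it. The resulting configurations form a manifold $X$, which is a product of $\alpha r^d$ configuration spaces. The measures on these configurations form the corresponding product $\xi$ of the bundles $\xi_{k_i}$. Its rank is $2Kr^d$.

Every measure in a fiber of $\xi$ is the difference of two streams in $\mathcal X_K$: split the $2K$ points in each small cube into two groups of $K$. Sampling is consequently a continuous bundle map $\xi\to X\times\mathbb R^M$ that is injective on fibers. The orthogonal complement of its image has rank $M-2Kr^d$ and total Stiefel-Whitney class $\bar w(\xi)$.

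The class $\bar w(\xi)$ is the cross product of the dual classes of the factors. By the Künneth formula and the quoted result, its component with degree $(d_0-1)(k_i-1)$ in each factor is nonzero. This component has total degree $r^d(d_0-1)(2K-\alpha)$. Since Stiefel-Whitney classes vanish above the rank,
$$M\ge2Kr^d+r^d(d_0-1)(2K-\alpha)=r^d\big(d_0(2K-\alpha)+\alpha\big).$$

All $M$ indices lie in $u+[-b,(1+\varepsilon)r+b]^d$, and $u$ was arbitrary. Letting $r\to\infty$ and then $\varepsilon\to0$ proves the following.

*Theorem 2:* Every local scheme that is injective on $\mathcal X_K$ satisfies
$$R^-\ge d_0\big(2K-\alpha(K)\big)+\alpha(K).$$

The proof uses only finite streams, so the bound also holds when the amplitudes are required to be bounded. Together with Theorem 1, it gives the critical densities.

*Corollary 1:* We have $R_1(K)=2K$ and
$$4K-\alpha(K)\le R_2(K)\le4K-1.$$
In particular, $R_2(K)=4K-1$ when $K$ is a power of two. For $d\ge3$,
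$$d_0\big(2K-\alpha(K)\big)+\alpha(K)\le R_d(K)\le2(d+1)K.$$

The planar bounds differ by $\alpha(K)-1\le\log_2K$. Since $\alpha(K)<K$ for $K\ge2$, we then have $R_2(K)>3K$, so the planar threshold lies strictly above the rate of innovation. For $d\geq3$, the ratio of the two bounds tends to $(d+1)/d_0\le2$ as $K\to\infty$.

### B. Continuous Kernels on Cubic Grids

Shift invariance gives a further obstruction. We use this theorem from [8]:

> If $Z:\mathbb R^d\times\mathbb R^d\to\mathbb C^d$ is continuous and $Z(u+n,v+m)=e^{2\pi i n\cdot v}Z(u,v)$ for all $n,m\in\mathbb Z^d$, then $Z$ has a zero.

Indeed, the components of $Z$ are sections of a line bundle on the $2d$-torus whose first Chern class is $\pm\sum_r du_r\wedge dv_r$. The $d$-th power of this class is nonzero, and it is the Euler class of the sum of $d$ copies of the bundle.

Let $\varphi$ be continuous and compactly supported. Rescale a cubic grid $T\mathbb Z^d$ to $\mathbb Z^d$, so that windows have side $W=1/T$. With $A=\operatorname{diag}(d,1,\dots,1)$ and $\mathbf e_1=(1,0,\dots,0)$, define
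$$Z_j(u,v)=\sum_{n\in\mathbb Z^d}e^{-2\pi in\cdot v}\varphi\big(A(u+n)-j\mathbf e_1\big),\qquad0\le j<d.$$
These functions satisfy the hypotheses above, so they have a common zero $(u,v)$. Consider the nonzero stream
$$\mu(t)=\sum_n\cos(2\pi n\cdot v)\,\delta\big(t-A(u+n)\big).$$
Every grid point has the form $An_0+j\mathbf e_1$, and the sample of $\mu$ there is $\operatorname{Re}Z_j(u-n_0,v)=0$. Splitting the sum by the parity of the first coordinate of $n$ writes $\mu$ as a difference of two streams. Each has at most $\lceil W/(2d)\rceil\lceil W\rceil^{d-1}$ Diracs per window. This proves:

*Proposition 1:* Suppose that a continuous, compactly supported kernel on the cubic grid of density $W^d$ distinguishes all streams in $\mathcal X_K$ with bounded amplitudes. Then $\lceil W/(2d)\rceil\lceil W\rceil^{d-1}>K$. Hence $W^d\ge(2d-o(1))K$ as $K\to\infty$ with $d$ fixed.

## V. Arbitrary Lattices and Smooth Kernels

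The lattice of Theorem 1 is dense in only one direction, and its kernel has jumps. We now remove both restrictions for streams with bounded amplitudes, at the cost of a constant factor.

Put $\gamma=1$ for $d=1$, $\gamma=2$ for $d=2$, and $\gamma=d+1$ otherwise, so that $e(j)\le\gamma j$. Let $\Lambda$ be any lattice of density $R$. After a linear change of variables, $\Lambda=\mathbb Z^d$ and the windows are the translates of a half-open parallelepiped $V$ of volume $R$.

Choose $\psi\ge0$, supported in $[-1,1]^d$, with $\sum_{c\in\mathbb Z^d}\psi(t-c)=1$. Let $M_\psi$ bound the number of nonzero terms in this sum. We use either the indicator of $[0,1)^d$, with $M_\psi=1$, or a $C^\infty$ function supported in $(-1,1)^d$, with $M_\psi=2^d$. Assume
$$\kappa:=2^{d+1}\gamma M_\psi K/R<1. \tag{7}$$

**1. Construct the kernel.**

Let $l(u)=\sum_{r=1}^d\pi^ru_r$, and define
$$B(u,v)=u\cdot v+l(u)l(v),\qquad\|u\|^2=B(u,u).$$
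For nonzero integer vectors $u,v$, the number $B(u,v)$ is a nonconstant integer polynomial evaluated at $\pi$. It is therefore nonzero. All balls and distances in this section refer to $\|\cdot\|$.

Let $b$ bound the diameters of $[-1,1]^d$ and of $V$. Let $k$ be $2K$ times the number of windows in some finite cover of $[-1,1]^d$. Make the following choices in order:

- $\varepsilon\in(0,1)$ such that $\lambda:=1+\varepsilon^2$ satisfies $\kappa\lambda^d<1$;
- $\sigma_0\ge2$ such that $\sqrt\lambda\,(\sigma+2b)+4b\le\lambda\sigma$ for all $\sigma\ge\sigma_0$;
- an integer $J\geq1$ with $(\kappa\lambda^d)^J<(\varepsilon/4)^d$;
- $r_0\ge\lambda^J\sigma_0+2b$ such that $D=\{i\in\mathbb Z^d:\|i\|\le r_0\}$ has at least $e(k)$ elements.

Take $\eta$ and the functions $p_i$, now indexed by $D$, from Lemma 1. Let $\beta>0$ be the minimum of $|B(u,v)|$ over nonzero integer vectors of norm at most $2r_0$. Choose $q\in(0,1)$ with $|D|q^\beta<\eta$, and set
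$$\varphi(t)=\sum_{i\in D}q^{\|i\|^2}(\psi p_i)(t-i), \tag{8}$$
where $\psi p_i$ is extended by zero. This kernel has compact support, and it is $C^\infty$ if $\psi$ is.

Suppose that $\mu\ne0$ has bounded amplitudes, at most $2K$ Diracs per window, and only zero samples. Put $\nu_c(t)=\psi(t)\mu(t+c)$. Let $k_c\le k$ be its number of Diracs, and let $\omega_c=\omega(\nu_c)$. Then
$$\sum_{c\in n+D}q^{\|c-n\|^2}\langle\nu_c,p_{c-n}\rangle=0\qquad\text{for all }n\in\mathbb Z^d. \tag{9}$$
The number $\omega^*=\sup_c\omega_c$ is positive and finite. Write $\omega_c=\omega^*q^{h_c}$ with $h_c\in[0,\infty]$. After an integer translation, $h_0\le1$.

**2. Assign the samples to cells.**

Define
$$G(t)=\min_{c\in\mathbb Z^d}\big(h_c+\|c-t\|^2\big)^{1/2},\qquad\Omega(\tau)=\{t\in\mathbb R^d:G(t)+\varepsilon\|t\|\le\tau\}.$$
For each $n\in\mathbb Z^d$, choose a minimizing cell $c(n)$. This assignment is a power diagram [2]. The function $G$ is 1-Lipschitz and satisfies $G(t)\le1+\|t\|$. We need three properties.

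(a) For $\tau>1$, the set $\Omega(\tau)$ contains the centered ball of radius $(\tau-1)/2$ and lies in the one of radius $\tau/\varepsilon$.

(b) Points within distance $b$ of $\Omega(\tau)$ belong to $\Omega(\tau+2b)$.

(c) If $n\in\Omega(\tau)$ and $c=c(n)$, then $\|c-n\|\le\tau$ and $c\in\Omega(\sqrt\lambda\,\tau)$.

The first two follow from the stated properties of $G$. For (c), we have $\|c-n\|\le G(n)$, and the Cauchy-Schwarz inequality gives
$$G(c)+\varepsilon\|c\|\le\sqrt{h_c}+\varepsilon\|c-n\|+\varepsilon\|n\|\le\sqrt\lambda\,G(n)+\varepsilon\|n\|\le\sqrt\lambda\,\tau.$$

**3. Bound the number of samples assigned to one cell.**

Fix $\tau\le r_0$, and let $A_c=\{n\in\Omega(\tau)\cap\mathbb Z^d:c(n)=c\}$. We use the parity and midpoint argument familiar from integer convexity [10].

Let $n\ne n'$ in $A_c$ be congruent modulo $2\mathbb Z^d$. Their midpoint $n''$ is a lattice point, and $c-n''\in D$ by (c). For any other nonempty cell $c'\in n''+D$, the function
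$$\Delta(t)=h_{c'}+\|c'-t\|^2-h_c-\|c-t\|^2$$
is affine, and it is nonnegative at $n$ and $n'$. Both $c'-c$ and $n-n'$ have norm at most $2r_0$. Hence
$$\Delta(n'')\ge\tfrac12|\Delta(n)-\Delta(n')|=|B(c'-c,n-n')|\ge\beta.$$
Equation (9) at $n''$ now gives
$$|\langle\nu_c,p_{c-n''}\rangle|\le|D|q^\beta\omega_c<\eta\,\omega_c,$$
so $c-n''$ is exceptional for $\nu_c$.

Fixing $n$ and varying $n'$ produces distinct midpoints. By Lemma 1, each nonempty parity class of $A_c$ has at most $e(k_c)$ elements. Therefore
$$|A_c|\le2^d\gamma k_c. \tag{10}$$

**4. Compare volumes.**

Write $v(\tau)$ for the volume of $\Omega(\tau)$. By (b), the unit cubes based at the lattice points of $\Omega(\tau)$ cover $\Omega(\tau-2b)$. By (c) and (10),
$$v(\tau-2b)\le\#\big(\Omega(\tau)\cap\mathbb Z^d\big)\le2^d\gamma\sum_{c\in\Omega(\sqrt\lambda\tau)\cap\mathbb Z^d}k_c.$$
The last sum counts only Diracs in $\Omega(\sqrt\lambda\tau+2b)$, each at most $M_\psi$ times. Tile space with translates of $V$. The tiles meeting that set lie in $\Omega(\sqrt\lambda\tau+4b)$. Each has volume $R$ and contains at most $2K$ Diracs. Thus
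$$v(\tau-2b)\le\kappa\,v(\sqrt\lambda\tau+4b).$$

It follows that $v(\sigma)\le\kappa v(\lambda\sigma)$ for $\sigma_0\le\sigma\le r_0-2b$. Iterating $J$ times and using (a), we get
$$\left(\frac{\sigma_0}4\right)^d\le\left(\frac{\sigma_0-1}2\right)^d\le(\kappa\lambda^d)^J\left(\frac{\sigma_0}\varepsilon\right)^d.$$
This contradicts the choice of $J$, so no such $\mu$ exists. Inserting the two values of $M_\psi$ in (7), we have proved:

*Theorem 3:* Let $\Lambda\subset\mathbb R^d$ be any lattice of density $R>2^{d+1}\gamma K$. There is a compactly supported, piecewise rational kernel whose samples on $\Lambda$ distinguish all streams in $\mathcal X_K$ with bounded amplitudes. If $R>2^{2d+1}\gamma K$, there is a compactly supported $C^\infty$ kernel with the same property. Neither kernel depends on the amplitude bound.

On a square pixel grid, any density above $16K$ therefore suffices for bounded streams. Any density above $64K$ suffices with a smooth kernel.

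## VI. The Noisy Scenario

We return to the kernel and notation of Section III. Suppose that the samples of $\mu$ satisfy $|y_n|\le\sigma$ for $|n|\le H$, and that $\omega_0>0$. These samples involve $N_0=2H+L$ cells. Put $\zeta=\eta q^{L^2}/(4L)$.

None of the $N_0$ disjoint intervals
$$(\zeta^{j+1}\omega_0,\ \zeta^j\omega_0],\qquad1\le j\le N_0,$$
contains $\omega_0$. Hence one of them contains none of the $N_0$ numbers $\omega_c$. For this $j$, delete from $\mu$ the cells with $\omega_c\le\zeta^{j+1}\omega_0$. Cell $0$ survives, and each sample changes by at most $L\zeta^{j+1}\omega_0$.

For the remaining stream, every covered sample in $[-H,H]$ has $S(n)\ge q^{L^2}\zeta^j\omega_0$. Applying (6) to that stream gives
$$\sigma\ge\Big(\frac\eta2q^{L^2}-L\zeta\Big)\zeta^j\omega_0\ge L\zeta^{N_0+1}\omega_0. \tag{11}$$

To interpret this bound, consider the bounded Lipschitz norm
$$\|\nu\|_{\rm BL}=\sup\{|\langle\nu,f\rangle|:\ |f|\le1,\ \operatorname{Lip}f\le1\}.$$
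Regard $\|\nu\|_{\rm BL}$ and $\omega(\nu)$ as functions of $2K$ amplitudes in $[-2,2]$ and $2K$ locations in $[0,1]^d$, with coincident locations allowed. Both are continuous and semialgebraic. For the first, semialgebraicity holds because the supremum can be taken over the finitely many values of $f$ at the locations, by Lipschitz extension. By Lemma 1, $\omega(\nu)=0$ implies $\|\nu\|_{\rm BL}=0$.

The Łojasiewicz inequality [4, Corollary 2.6.7] states that if $f,g$ are continuous and semialgebraic on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^N\le C|f|$ for some $C$ and some positive integer $N$. Hence $\|\nu\|_{\rm BL}^N\le C\omega(\nu)$. Returning from cell coordinates does not increase distances, since $T<1$. Combining this with (11) and rescaling the amplitudes proves the following.

*Theorem 4:* In the setting of Theorem 1, there are constants $C$ and $N\ge1$, depending only on $d$, $K$, $T$ and the kernel, with this property. Let $x,x'\in\mathcal X_K$ have amplitudes bounded in modulus by $a>0$. If their samples at $(nT,m)$ differ by at most $\sigma$ for $|n-c|\le H$, then
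$$\big\|(x-x')|_{C_{c,m}}\big\|_{\rm BL}\le C\,a^{1-1/N}\sigma^{1/N}.$$

The constants are the same for all cells, so errors do not accumulate along the stream.

## VII. Conclusions

With a designed kernel of compact support, the quadratic density of [11] can be replaced by a linear one in every dimension, while keeping exact local reconstruction and arbitrary real amplitudes. In the plane, the critical density for piecewise continuous kernels is asymptotically four samples per Dirac, although a Dirac has three parameters. It equals $4K-1$ when $K$ is a power of two.

We have not determined the exact constant for $d\ge3$, for square grids, or for smooth kernels in the plane. Our kernels have a large dynamic range, so the stability constants are poor. We also do not provide a counterpart of the fast annihilating filter algorithm of [11] at these densities.
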